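# Weighted Paging Reduces to Unweighted Paging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a black-box reduction from weighted to unweighted paging that holds for every kind of side information and every restriction on the request sequence. Suppose the pages form $\ell$ weight classes, and unweighted paging within each class has an $\alpha$-competitive algorithm for a cache whose size changes over time. We construct an $O(\alpha+\log\ell)$-competitive randomized algorithm for weighted paging. Additive error terms in the unweighted guarantees carry over with a constant-factor loss. Thus, up to constant factors, weights in $[1,W]$ cost only an additive $O(\log\log W)$ in the competitive ratio. For deterministic algorithms the corresponding bound is $O(\alpha\ell)$. Both bounds are tight for every choice of weights.

Bansal, Coester, Kumar, Purohit and Vee proved the case of perfect next-arrival predictions, where $\alpha=1$, using the structure of Belady's algorithm. Our reduction requires no structure from the unweighted algorithms. We also answer their open question by giving a simple $O(\log\ell)$-competitive algorithm for that case.

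## 1 Introduction

In paging, requests to pages arrive online, and each requested page must be placed in a cache of size $k$. The cost is the number of pages fetched. The optimal competitive ratio is $k$ for deterministic algorithms [24] and $\Theta(\log k)$ for randomized ones [16]. Much of the later literature improves these bounds by using partial knowledge of the future. Examples include locality of reference [12], lookahead [1], known programs that are interleaved arbitrarily [8], and predictions [20, 2]. We call all such settings *semi-online*.

In weighted paging, each page has its own fetching cost. Results for the unweighted problem have not transferred easily. The $O(\log k)$ bound was extended to weights only with the primal-dual method [5]. With perfect next-arrival predictions, Belady's Farthest in Future algorithm (FiF) is optimal for unweighted paging [9], but $\ell\le k$ weight classes force a ratio of $\Omega(\log\ell)$ [3, 18]. Bansal, Coester, Kumar, Purohit and Vee [7] matched this lower bound with an intricate algorithm based on a special "repeat property" of FiF.

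**The price of weights.** These results treat one model at a time. We ask how much harder weights can make paging in an *arbitrary* semi-online model. A weighted algorithm must divide the cache among the classes and manage each part. One might expect the losses from these two tasks to multiply. We show that they multiply for deterministic algorithms, but only add for randomized ones.

### 1.1 Information model and error

The pages are partitioned into $\ell$ classes, and pages of class $i$ have weight $w_i>0$. Different classes may have the same weight. An *input* $I$ is a finite sequence of requests, each accompanied by arbitrary side information. Caches start empty, and $\mathrm{OPT}$ denotes the optimal offline cost. The adversary is oblivious, and competitive bounds may include an additive constant independent of $I$.

The *unweighted problem for class $i$* is paging with a changing cache size [23]. It consists of a sequence of *events*. Each event announces a size $\kappa\in\{0,\dots,k\}$, and may also reveal the next request of $I$ with its side information. Let $\beta_i=1$ if the latest request belongs to class $i$, and $\beta_i=0$ otherwise. Sizes always satisfy $\kappa\ge\beta_i$. After each event, the algorithm holds at most $\kappa$ pages of class $i$, including the latest request if $\beta_i=1$. Each fetch costs $1$.

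For a size sequence $\kappa$, let $\mathrm{OPT}_i(I,\kappa)$ be the optimal cost. Let $\mathrm{grow}(\kappa)$ be the total increase in size, starting from $0$. Given an online algorithm $A_i$ and a number $\alpha\ge1$, define its *error* on $I$ by

$$\rho_i(I)=\sup_\kappa\Big(\mathbb E\,\mathrm{cost}(A_i;I,\kappa)-\alpha\big(\mathrm{OPT}_i(I,\kappa)+\mathrm{grow}(\kappa)\big)\Big)_+ ,$$

where $v_+=\max\{v,0\}$.

A *semi-online model* is any set of inputs. We call $A_i$ *$\alpha$-competitive* in the model if $\rho_i$ is bounded on it. The term $\mathrm{grow}(\kappa)$ makes this weaker than the usual requirement.

### 1.2 Our results

**Theorem 1.1.** *Given $\alpha\ge1$ and any online algorithms $A_1,\dots,A_\ell$, possibly randomized, there is a randomized online algorithm for weighted paging whose expected cost on every input $I$ is*

$$O\Big((\alpha+\log\ell)\cdot\mathrm{OPT}+\sum_i w_i\rho_i(I)\Big).$$

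*In particular, it is $O(\alpha+\log\ell)$-competitive in every semi-online model in which the $A_i$ are $\alpha$-competitive.*

The hidden constant is absolute. Rounding weights in $[1,W]$ to powers of two gives the ratio $O(\alpha+\log\log W)$.

The reduction is explicit. It runs $O(\log k)$ copies of each $A_i$. It needs only to clone a copy and to read the probability that the copy holds each page. Knowledge of $\alpha$ is not essential: the method of Blum and Burch [11] combines the runs for $\alpha=1,2,4,\dots,O(\log k)$ with the algorithm of [5], giving the bound for all $\alpha$ simultaneously.

**Theorem 1.2.** *If the $A_i$ are deterministic, there is a deterministic online algorithm of cost $O(\alpha\ell)\cdot\mathrm{OPT}+\sum_iw_i\rho_i(I)$.*

**Theorem 1.3.** *For all integers $\alpha\ge2$ and $\ell\ge1$, and all weights, there is a model with $O(\alpha)$-competitive randomized $A_i$ in which weighted paging has randomized ratio $\Omega(\alpha+\log\ell)$. There is also a model with $O(\alpha)$-competitive deterministic $A_i$ in which it has deterministic ratio $\Omega(\alpha\ell)$.*

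The hypothesis must involve changing sizes. Appendix C shows that guarantees for all fixed sizes are insufficient, even with two classes.

**A simple algorithm.** The authors of [7] asked for a simpler randomized algorithm for their model. Appendix A gives one, with a short analysis based on a single potential.

**Implications for specific models.** Appendix C derives the following examples from Theorem 1.1.

- Without side information, the unweighted marking algorithm [16] yields an $O(\log k+\log\ell)$-competitive weighted algorithm.
- With next-arrival predictions of weighted error $\epsilon$, as defined in [7], the cost is $O(\log(2\ell)\cdot\mathrm{OPT}+\epsilon)$. The error term in [7] is $\ell\epsilon$.
- If requests follow a walk on a known access tree with $\lambda$ leaves, the ratio is $O(\log(2\lambda\ell))$, independently of $k$.

### 1.3 Overview of techniques

Whether FiF misses on a request depends only on past requests. We can therefore use FiF's misses to divide the cache even when no predictions are available. The obvious reduction computes such a division and runs $A_i$ inside part $i$. However, an online division can cost $\log\ell$ times the optimum, and $A_i$ can multiply this cost by $\alpha$.

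**Trials.** We try out a reduction in size before committing to it. For each power of two $s$, a trial copy of $A_i$ runs with $s$ fewer slots than the main copy. Our fractional cache follows this trial to a small extent. That extent grows while space is scarce and shrinks when the trial is costly. We commit only after following the trial fully for a long time. Growing to full extent costs the $\log\ell$ term, and waiting before the commitment costs the $\alpha$ term. The stages occur in succession, so their costs add.

**Slack.** A competitive guarantee says little about an individual interval. An algorithm that has done well so far can afford to do badly during exactly the trials that matter. We therefore track each copy's *slack*, the amount by which its guarantee exceeds its cost. A copy with much slack is replaced by a clone of a copy with less. This lets us bound the cost of all relevant trials by one telescoping sum.

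### 1.4 Other related work

Page ranks originate with Mattson et al. [22], and their online computation with Belady and Palermo [10]. We take two ideas from [7]: the potential used for Lemma 2.3, and the use of a global scale in the eviction rates. Our deterministic reduction adapts their water-filling rule. Formulas similar to our local cost appear in work on $k$-server [15, 4]. Exponential growth before a purchase is familiar from ski rental [19].

Additive losses under composition are known for metrical task systems [17]. Bansal and Coester [6] obtain separate service and movement guarantees for convex allocation on weighted stars. In our setting, the cost of $A_i$ need not be convex in its cache size and may depend on the entire history of sizes. Chawla and Christou [14] study weighted paging with predictions under stochastic requests. We know of no earlier reduction of the generality of Theorem 1.1.

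## 2 Page ranks and local costs

Fix a class and omit its index.

### 2.1 Page ranks

Add an infinite sequence of dummy pages that are never requested. Let $C^m$ be the cache of FiF with $m$ slots, started with the first $m$ dummies and run on the requests to this class. Ties are broken by a fixed order. Set $C^m=\emptyset$ for $m\le0$.

The caches are nested: $C^m\subseteq C^{m+1}$ at all times ([22]; see also [7, Lemma 2.1]). The *rank* of a page is the least $m$ such that $C^m$ contains it, or $\infty$ if there is none. The rank of a request is the rank of its page just before it arrives.

**Lemma 2.1.** *The rank of a request can be computed online without side information.*

*Proof.* A run of FiF is also a valid run of FiF on each prefix, so it is optimal on each prefix. The rank therefore exceeds $m$ exactly when the request increases the optimal cost for $m$ slots. ∎

### 2.2 Local costs

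A *history* $m$ specifies an integer at most $k$ after each event, starting from $0$. It represents the cache size $\kappa=\max\{m,\beta\}$, so negative values are allowed. Write $m^-$ for the value before an event. An event is a *fault of $m$* if it is a request to this class of rank greater than $m^-$. Define

$$L(m)=\sum_{\text{events}}|m-m^-|+\#\{\text{faults of }m\}.$$

By Lemma 2.1, this quantity can be maintained online. Put $a=2\alpha$.

**Lemma 2.2.** *On input $I$ and any history $m$, the expected cost of $A$ is at most $aL(m)+\rho(I)$.*

*Proof.* Consider the offline solution that holds $C^m$, together with the latest request if $\beta=1$. It uses at most $\kappa$ slots. At an event, let it first serve the request and then resize. It fetches at most one page for a fault and at most $(m-m^-)_+$ further pages. Hence $\mathrm{OPT}_i(I,\kappa)\le L(m)$.

The size $\kappa$ increases by at most $(m-m^-)_+$, plus one if the class is requested while $m^-\le0$. Such a request is a fault. Thus $\mathrm{grow}(\kappa)\le L(m)$, and the definition of $\rho$ gives the claim. ∎

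The converse is a form of [7, Lemma 2.3]. We prove it in Appendix C.

**Lemma 2.3.** *If an integral solution fetches $c$ pages of the class, and $y$ records how many it holds, then $L(y)\le5c$.*

## 3 Algorithm

A fractional cache assigns each page a value in $[0,1]$. Its mass $|x|$ is the sum of these values. The requested page must have value $1$, and increasing a value costs the increase times the page's weight. An online fractional algorithm can be rounded online to a randomized algorithm at a constant-factor loss [5], so we construct a fractional one.

Replace each $A_i$ by its vector of marginal probabilities. This gives a deterministic fractional algorithm whose cost is at most the expected cost of $A_i$. Everything below is deterministic.

### 3.1 Overview

The *scales* are the powers of two $s\le k$. Set

$$K=1+\ln\ell,\qquad \theta=K+320a,\qquad
\varphi(\xi)=\begin{cases}\xi^2/\ell&0\le\xi\le1,\\ e^{\xi-1}/\ell&1\le\xi\le K,\\ 1&K\le\xi\le\theta.\end{cases}$$

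Each class maintains the following objects.

- An integer *budget* $b$, initially $0$, and a *main copy* of $A$ run on the history $b$. Its cache is $x$.
- A *trial copy* for each scale $s$ and for $s=0$. It has its own history, whose current value is $b-s$. Its cache is $x^s$, and its slack is
  $$B_s=aL(\text{its history})-(\text{its cost so far}).$$
  Initially its history is a single change from $0$ to $-s$.
- For each scale, a vector $e^s\ge0$ and a *progress* $\xi_s\in[0,\theta]$, both initially zero. We write $z_s=\varphi(\xi_s)$.

A scale is *available* if $b-s\ge\beta$. For an available scale, removing $e^s$ from $x$ will leave mass at most $b-s$. Our actual cache for the class is

$$X=\Big(x-\sum_s z_se^s\Big)_+ .$$

Positive parts and minima of vectors are taken coordinatewise. The budgets may add up to more than $k$, and we call $R=\sum_i b_i-k$ the *overflow*.

### 3.2 Detailed description

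**Updating a class.** At each event for a class, perform these steps.

1. Pass the event to the main copy with value $b$, and to each trial copy $s$ with value $b-s$.
2. Simultaneously for all trial copies $s$, find $s'$ minimizing $B_{s'}+a|s-s'|$. If the minimum is at most $B_s-s$, *replace* copy $s$ by a clone of copy $s'$. The clone inherits its history and cost, and receives one more event changing its value to $b-s$.
3. For each unavailable scale, set $e^s=0$ and $\xi_s=0$.
4. For each available scale, first set $e^s\leftarrow\min\{e^s,(x-x^s)_+\}$. Then add or remove mass, keeping $0\le e^s\le(x-x^s)_+$, until
   $$|e^s|=(|x|-b+s)_+ .$$
   If $\Delta_s$ is the mass added, set $\xi_s\leftarrow(\xi_s-\Delta_s/s)_+$.

Step 4 is possible because $|x^s|\le b-s$. Since $|x|\le b$, we have $\Delta_s\le|e^s|\le s$.

**Serving a request.**

1. If the request has rank $r$ in class $i$ and $b_i<\min\{r,k\}$, increase $b_i$ by one. Update every class with this request.
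2. While $\sum_{i,s}s\,z_{i,s}<2R$, do the following.
   - If some $\xi_{i,s}=\theta$, *commit* it: set $\xi_{i,s}=0$, decrease $b_i$ by $s$, and update class $i$ with an event containing no request.
   - Otherwise advance a continuous clock, raising the progress of every available scale at rate
     $$\xi_{i,s}'=\frac{\min\{s,R\}}{w_i\,s}.\tag{1}$$

**Lemma 3.1.** *The loop terminates, and the resulting fractional cache is feasible.*

*Proof.* Step 1 ensures $b_i\ge\beta_i$. Only available scales have positive progress, so commitments preserve this inequality. Inside the loop, $\sum_i b_i>k\ge\sum_i\beta_i$, so scale $1$ is available in some class. The loop therefore ends or reaches a commitment in finite time. Each commitment decreases the integer $R$, so the loop terminates.

The requested page has value $1$ in $x$ and in every $x^s$. It has value $0$ in every $e^s$, and hence value $1$ in $X$.

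To bound the mass, fix a class. Let $\bar z_s=\max_{s'\ge s}z_{s'}$, with value zero beyond the largest scale, and let $\gamma_s=\bar z_s-\bar z_{2s}$. Then $0\le\gamma_s\le z_s$ and $\sum_s\gamma_s\le1$. Thus $X\le x-\sum_s\gamma_se^s$, where the right side is a convex combination of $x$ and the vectors $x-e^s$ for available $s$. Consequently,

$$|X|\le b-\sum_s s\gamma_s\le b-\frac12\sum_s s\bar z_s\le b-\frac12\sum_s sz_s .$$

When the loop ends, these bounds sum to at most $\sum_i b_i-R=k$. ∎

## 4 Analysis

Let $y_i$ be the number of class-$i$ pages held by a fixed optimal solution, which moves at request events. Write $L_i=L(y_i)$ and $\rho_i=\rho_i(I)$. Lemma 2.3 gives

$$\sum_iw_iL_i\le5\,\mathrm{OPT}.\tag{2}$$

Let $d_i$ be the total decrease of $b_i$. Define the *pseudo-cost* $\Lambda=\int R$, where the integral is over all clock time. We bound our cost in terms of $\Lambda$, and then bound $\Lambda$ in terms of the optimum.

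### 4.1 Offline cost

Fix a class, and let $H=(b-y)_+$ be its *excess*.

**Lemma 4.1.** *The total increase of $H$ is at most $L(y)$. Moreover, $L(b)\le3d+5L(y)$.*

*Proof.* At a request, let $b$ change before $y$. An increment of $b$ raises $H$ only if $b^-\ge y^-$. The rank then exceeds $y^-$, so this is a fault of $y$. Every other increase of $H$ is caused by a decrease of $y$. This proves the first claim.

The final budget is at most $y+H\le2L(y)$, so $b$ is incremented at most $d+2L(y)$ times. A fault of $b$ either increments $b$ or occurs at $b=k$. In the latter case it is also a fault of $y$. Hence $L(b)\le d+2(d+2L(y))+L(y)$. ∎

### 4.2 Online pseudo-cost

**Lemma 4.2.** *We have $\sum_iw_id_i\le\Lambda/(160a)$. The cost of the algorithm is at most*

$$8\Lambda+\sum_iw_i\big(aL(b_i)+\rho_i\big).$$

*Proof.* Consider the nonnegative potential

$$\Gamma=\sum_{i,s}w_i\,s\int_0^{\xi_{i,s}}\varphi(v)\,dv .$$

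It starts at zero and increases only while the clock runs. By (1) and the loop condition, its rate of increase is at most $\sum_{i,s}sz_{i,s}\le2R$. Its total decrease is therefore at most $2\Lambda$. A commitment at scale $s$ decreases it by at least $w_is(\theta-K)=320a\,w_is$. This proves the first claim.

For each class let $Y=\sum_sz_se^s$. Every increase of $X=(x-Y)_+$ comes from an increase of $x$ or a decrease of $Y$. Lemma 2.2 bounds the former. Since $Y$ starts at zero and remains nonnegative, its total decrease is at most its total increase. It remains to bound the weighted increase of $Y$, over all classes, by $8\Lambda$.

At an event, $z_s$ does not increase. Thus $z_se^s$ increases by mass at most $z_s^{\rm new}\Delta_s$. If $z_s^{\rm new}>0$, the progress has decreased by exactly $\Delta_s/s$, which lowers $\Gamma$ by at least $w_iz_s^{\rm new}\Delta_s$. Events therefore contribute at most $2\Lambda$.

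While the clock runs, scale $s$ contributes at rate at most

$$\varphi'(\xi_s)\min\{s,R\}\le sz_s+\frac{\min\{s,R\}^2}{\ell s}.$$

For $\xi_s<1$ this is the inequality $2uv\le u^2+v^2$. For $\xi_s>1$ it follows from $\varphi'\le\varphi$. As the scales are powers of two,

$$\sum_s\frac{\min\{s,R\}^2}{s}=\sum_{s\le R}s+\sum_{s>R}\frac{R^2}{s}\le4R.$$

The rate over all classes is therefore at most $2R+4R$, contributing $6\Lambda$. ∎

### 4.3 The active scale

Fix a class. For the analysis, divide time into *epochs*, each with an *active scale* $J$, possibly zero. Initially $J=0$. An event closes the current epoch if it commits scale $J$, or if afterwards

$$J=0<H\qquad\text{or}\qquad J>0\ \text{ and }\ H\notin[J,8J).$$

The next epoch has $J=H$ if $H\le1$. Otherwise $J$ is the power of two in $(H/4,H/2]$. Events that do not close an epoch are *interior*.

Between events, $J\le H\le8J$. If $J>0$, then

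$$b-J\ge y\ge\beta,\tag{3}$$

so the active scale is available.

**Lemma 4.3.** *The sum of $J$ over all epochs is at most $2L(y)$.*

*Proof.* Append a final drop of $H$ to zero. By Lemma 4.1, the total variation of $H$ is then at most $2L(y)$. In each epoch, including its closing event, $H$ varies by at least $J$. Indeed, an epoch with $J>0$ begins with $H=J=1$ or with $2J\le H<4J$, so leaving $[J,8J)$ requires a change of at least $J$. A commitment at scale $J$, or the final drop, also lowers $H$ by at least $J$. ∎

### 4.4 The cost of the active trials

Let $P$ be the sum of $\Delta_J$ over all interior events with $J>0$. The next lemma is the reason for replacing trial copies.

**Lemma 4.4.** $P\le10a\,d+22a\,L(y)+3\rho$.

*Proof.* Let $B_s$ and $B_s^{\rm new}$ be the slacks just before and after the replacement step of an event. Resizing a clone from scale $s'$ to scale $s$ raises its slack by at most $a|s-s'|$. The replacement rule therefore gives

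$$B_s^{\rm new}\le B_s-s\cdot\mathbf 1[s\text{ is replaced}],\qquad
B_s^{\rm new}\le B_{s'}+a|s-s'|+s\quad\text{for all }s'.\tag{4}$$

Follow the slack of the trial copy at the active scale. It starts at zero. It ends at no less than $-\rho$ by Lemma 2.2, because every copy is a run of $A$ on $I$ with some history.

In Step 1 of an update, this slack changes by

$$a\big(|b-b^-|+\mathbf 1[\text{the class is requested with rank}>b^--J]\big)-f,$$

where $f\ge0$ is the copy's fetching cost. The indicator counts a fault of $b$ if $J=0$, and a fault of $y$ otherwise, by (3). The positive terms thus sum to at most $aL(b)+aL(y)$.

For Step 2, apply the first inequality of (4) at interior events. At an event that closes an epoch with scale $J$ and opens one with scale $J'$, the second inequality bounds the increase by $a|J-J'|+J'$. By Lemma 4.3, these increases sum to at most $(2a+1)\cdot2L(y)\le6aL(y)$. Telescoping gives

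$$\sum_{\text{interior events}}\big(f+J\cdot\mathbf 1[J\text{ is replaced}]\big)\le\rho+aL(b)+7aL(y).\tag{5}$$

Now consider an interior event with $J>0$. If copy $J$ is replaced, then $\Delta_J\le J$. Otherwise, the mass removed from $e^J$ by taking the minimum in Step 4 is at most $f$ plus the mass evicted by the main copy. The required mass $(|x|-b+J)_+$ increases by at most the mass fetched by the main copy plus the decrease in $b$. Hence

$$\Delta_J\le f+\|x-x^-\|_1+(b^--b)_+ .$$

The main copy starts empty, so its total variation is at most twice its fetching cost. By Lemma 2.2 and (5),

$$P\le3\rho+3aL(b)+7aL(y)+d.$$

Substituting Lemma 4.1 proves the claim. ∎

### 4.5 Putting it all together

Whenever the clock runs, $\sum_iH_i\ge\sum_i(b_i-y_i)\ge R$. Since $J_i\ge H_i/8$,

$$\sum_i\min\{J_i,R\}\ge R/8.\tag{6}$$

Consider an epoch of class $i$ with $J>0$. The progress $\xi_J$ lies in $[0,\theta]$, and no interior event resets it. Its total growth in the epoch is therefore at most $\theta+\sum\Delta_J/J$, summing over the interior events. By (1),

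$$\int_{\text{epoch}}\min\{J,R\}\le w_i\Big(\theta J+\sum\Delta_J\Big).$$

Sum over all epochs and classes, and apply (6) with Lemmas 4.3 and 4.4:

$$\frac\Lambda8\le\sum_iw_i\big((2\theta+22a)L_i+3\rho_i\big)+10a\sum_iw_id_i .$$

By Lemma 4.2, the last term is at most $\Lambda/16$. Together with (2) and $\theta=O(\alpha+\log\ell)$, this gives

$$\Lambda=O\Big((\alpha+\log\ell)\,\mathrm{OPT}+\sum_iw_i\rho_i\Big).$$

Lemmas 4.1 and 4.2 bound the fractional cost by $9\Lambda+\sum_iw_i(5aL_i+\rho_i)$, which has the same order. Online rounding completes the proof of Theorem 1.1. ∎

## References

1. S. Albers. On the influence of lookahead in competitive paging algorithms. *Algorithmica*, 1997.
2. A. Antoniadis et al. Paging with succinct predictions. ICML 2023.
3. A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. ICML 2020.
4. N. Bansal, N. Buchbinder, A. Mądry, J. Naor. A polylogarithmic-competitive algorithm for the $k$-server problem. *J. ACM*, 2015.
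5. N. Bansal, N. Buchbinder, J. Naor. A primal-dual randomized algorithm for weighted paging. *J. ACM*, 2012.
6. N. Bansal, C. Coester. Online metric allocation. arXiv:2111.15169.
7. N. Bansal, C. Coester, R. Kumar, M. Purohit, E. Vee. Learning-augmented weighted paging. SODA 2022; arXiv:2011.09076.
8. R. Barve, E. Grove, J. Vitter. Application-controlled paging for a shared cache. *SIAM J. Comput.*, 2000.
9. L. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems J.*, 1966.
10. L. Belady, F. Palermo. On-line measurement of paging behavior by the multivalued MIN algorithm. *IBM J. Res. Dev.*, 1974.
11. A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
12. A. Borodin, S. Irani, P. Raghavan, B. Schieber. Competitive paging with locality of reference. *JCSS*, 1995.
13. S. Bubeck, C. Coester, Y. Rabani. The randomized $k$-server conjecture is false! STOC 2023.
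14. S. Chawla, D. Christou. Stochastic weighted caching with per-request predictions. arXiv:2610.16045.
15. A. Coté, A. Meyerson, L. Poplawski. Randomized $k$-server on hierarchical binary trees.  STOC 2008.
16. A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. *J. Algorithms*, 1991.
17. A. Fiat, M. Mendel. Better algorithms for unfair metrical task systems and applications. *SIAM J. Comput.*, 2003.
18. Z. Jiang, D. Panigrahi, K. Sun. Online algorithms for weighted paging with predictions. ICALP 2020.
19. A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
20. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.
21. M. Manasse, L. McGeoch, D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.
22. R. Mattson, J. Gecsei, D. Slutz, I. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems J.*, 1970.
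23. E. Peserico. Paging with dynamic memory capacity. STACS 2019.
24. D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *CACM*, 1985.

## A A simple algorithm for perfect predictions

With perfect next-arrival predictions, all the caches $C^m$ can be maintained online, and trial copies are unnecessary.

**Algorithm.** For each class keep numbers $z_1\le z_2\le\cdots$ in $[0,1]$, initially all $1$. Hold a $1-z_m$ fraction of the page of rank $m$.

On a request of rank $r$, delete $z_r$ from the sequence and insert $0$ at the front. If $r=\infty$, delete nothing and write $z_r=1$. Then update the ranks.

Let $M$ be the sum of all entries smaller than $1$, over all classes, and let $N=\lfloor M\rfloor+1$. While the cache mass exceeds $k$, raise entries of each class $i$ as follows, excluding the requested page.

- Raise every entry $z\in[1/\ell,1)$ at rate $z/w_i$.
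- Among the entries below $1/\ell$, raise the $N$ of largest rank, or all if there are fewer, at rate $1/(\ell w_i)$.

These rules preserve the order of the entries.

**Theorem A.1.** *This fractional algorithm costs at most $40\ln(1+\ell)\,\mathrm{OPT}+2k\max_iw_i$.*

*Proof.* A request first shifts the sequence, which fetches mass $z_r$. The cache is a mixture of the $C^m$, and after the shift the sizes $m<r$ have total weight at most $z_r$. Updating the ranks therefore fetches at most another $z_r$, without changing the class's mass. The total cost is thus at most $2E+2k\max_iw_i$, where $E$ is the weighted amount by which entries are raised.

Define

$$\Phi=\sum_iw_i\sum_{m>y_i}\ln\frac{1+1/\ell}{z_{i,m}+1/\ell}.$$

It starts at zero and is nonnegative. A shift changes the entries beyond rank $y_i^-$ only at a fault of $y_i$, and then adds one entry to their multiset. Each fault or unit decrease of $y_i$ therefore raises $\Phi$ by at most $w_i\ln(1+\ell)$. By (2), the total increase is at most $5\ln(1+\ell)\,\mathrm{OPT}$.

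While entries are raised, $E'\le M+N\le2N$. The cache mass exceeds $k$, so more than $k+M$ entries are below $1$. At least $N$ of these have rank $m>y_i$. If one such entry is not being raised, then $N$ entries of larger rank in its class are. In either case, at least $N$ terms of $\Phi$ decrease, each at rate at least $1/2$. Hence $E'\le-4\Phi'$, and the theorem follows. ∎

## B Deterministic algorithm

**Algorithm.** Increment the budgets on requests as in Section 3.2, and run $A_i$ on the history $b_i$. Keep one counter per class. While $\sum_i b_i>k$, raise the counters of all classes with $b_i>\beta_i$ at unit rate. When a counter reaches $w_i$, reset it and decrease $b_i$ by one.

*Proof of Theorem 1.2.* Let $T$ be the total time spent raising counters. Then $w_id_i\le T$ for every $i$. Throughout this time, some class has $H_i>0$, and its counter rises because $b_i>y_i\ge\beta_i$.

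A maximal period with $H_i>0$ that contains $q$ decreases of $b_i$ includes at most $w_i(q+1)$ raising time. Each of these decreases lowers $H_i$. Lemma 4.1 applies unchanged, so the number of such decreases and the number of such periods are each at most $L_i$. Thus $T\le2\sum_iw_iL_i\le10\,\mathrm{OPT}$.

By Lemmas 2.2 and 4.1, the cost is at most

$$\sum_iw_i\big(a(3d_i+5L_i)+\rho_i\big)\le(30\ell+25)\,a\,\mathrm{OPT}+\sum_iw_i\rho_i.\qquad∎$$

## C Missing proofs from Sections 1 and 2

*Proof of Lemma 2.3.* Give pages that are never requested again distinct next-request times beyond the input, consistently with FiF's tie-breaking. Let $N(u)$ count the pages of $C^y$ whose next request is at time $u$ or later. Let $N^*(u)$ be the same count for the given solution. Set $\Phi=\max_u(N(u)-N^*(u))\ge0$.

At each event, first let the solution move, and resize $C^y$ using the old ranks. Each eviction by the solution and each addition to $C^y$ raises $\Phi$ by at most one. These increases total at most $2c$.

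Suppose the event requests $p$ at time $t$, and its rank exceeds the new value of $y$. Then $N(t+1)-N^*(t+1)=1$, so $\Phi\ge1$. FiF replaces the cached page with the latest next request, at time $u_0$, by $p$. The difference $N(u)-N^*(u)$ drops by one for $t<u\le u_0$, and is nonpositive for all other $u$. Thus $\Phi$ drops by one. Finally, updating the next-request time of $p$ affects both counts equally.

At most $2c$ requests therefore have rank greater than $y$. At most $c$ more have rank in $(y^-,y]$. The total variation of $y$ is at most $2c$, giving $L(y)\le5c$. ∎

**Paging without side information.** Run LRU or randomized marking with $n$ slots. To simulate size $\kappa\le n$, request $n-\kappa$ auxiliary pages, together with the latest request if $\beta=1$. After two passes, all these pages are cached, leaving at most $\kappa$ real pages. The extended sequence has offline cost at most $\mathrm{OPT}_i(I,\kappa)+\mathrm{grow}(\kappa)+n$.

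This gives $\alpha=O(n)$ deterministically [24] and $\alpha=O(\log(2n))$ with randomization [16]. We may take $n=k$. We may also take $n$ to be the number of pages in the class, by truncating larger sizes.

*Proof of Theorem 1.3.* Give each class $n$ pages, let $k=n\ell-1$, and provide no side information. Weighted paging is the $k$-server problem on a weighted star. On every metric with more than $k$ points, that problem has deterministic ratio at least $k$ [21] and randomized ratio $\Omega(\log k)$ [13]. Take $n=\alpha$ for the deterministic claim and $n=2^\alpha$ for the randomized claim. ∎

**Imperfect predictions.** An optimal solution for sizes $\kappa$ can be padded with dummies to hold exactly $\kappa$ pages, at total cost $O(\mathrm{OPT}_i(I,\kappa)+\mathrm{grow}(\kappa))$. The proof of [7, Lemma 2.3] treats each class separately. It shows that following the prediction-based FiF caches at these sizes costs at most three times as much, plus the class's prediction error $\epsilon_i$ and a constant. Theorem 1.1 applies with $\alpha=O(1)$ and $\rho_i\le\epsilon_i+O(1)$, where $\epsilon=\sum_iw_i\epsilon_i$.

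**Access trees.** Partition a tree with $\lambda$ leaves into at most $\lambda$ vertex-disjoint paths, and refine each weight class by these paths. Consecutive requests to a refined class are equal or adjacent in its path order.

Once its dummies are evicted, LRU holds an interval in this order. On a miss, it evicts the opposite endpoint, which cannot be requested before any other cached page. LRU is therefore a valid run of FiF and has the same misses. Holding the $\kappa$ most recently used pages costs at most $L(\kappa)$. By padding and Lemma 2.3, this is $O(\mathrm{OPT}_i(I,\kappa)+\mathrm{grow}(\kappa))$. Apply Theorem 1.1 with $\alpha=O(1)$ and at most $\lambda\ell$ classes.

**Fixed sizes are insufficient.** Take $k$ pages of weight $1$ and one page $q$ of weight $2$. Inputs consist of rounds. A round begins with $k^3$ scans of the light pages in a known cyclic order. It ends with $\lfloor(k\ln k)/2\rfloor$ arbitrary light requests, each preceded by $q$.

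For every fixed size below $k$, the known scans dominate the light class's optimal cost. Both classes thus have $O(1)$-competitive algorithms at every fixed size.

Now choose the final light requests of each round independently and uniformly. After a request to $q$, some light page is missing, so every online weighted algorithm pays $\Omega(\log k)$ per round in expectation. With probability $1-e^{-\Omega(\sqrt k)}$, some light page is absent from the final requests. The optimum evicts $q$ during the scans and that page afterwards, for expected cost $O(1)$ per round.
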